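\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\MSEstrat}{\mathrm{MSE}_{\mathrm{strat}}}
\allowdisplaybreaks

\title{The Approximation Threshold of Strategic Feature Selection}
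\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator who pays according to a linear score can respond to gaming by dropping features and shrinking the remaining coefficients.
\citet{kaur2026} formalized the joint choice of a feature subset and a ridge level, and proposed a search procedure for it.
We determine the best guarantee that any efficient procedure can have, including its leading constant.
With $d$ features and diagonal manipulation costs, a deterministic polynomial-time algorithm finds a subset whose least squares fit has at most $d^2+5$ times the excess strategic error of the best zero-intercept linear rule.
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time choice of subset and ridge level achieves a factor below $(d-d^{\epsilon})^2$, even when some subset is within a factor $1+1/d$ of that rule.
On other instances, every subset and ridge level loses a factor $(d-7)^2$.
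For grouped ridge with $g$ penalty levels, both the worst-case loss and the approximation threshold are $\Theta((d/g)^2)$.
Finally, one rank-one interaction in the costs makes even per-feature penalties NP-hard to optimize within an exponential factor.
\end{abstract}

\section{Introduction}

Payment formulas change the data on which they are evaluated.
When an insurer is paid according to the diagnoses it records, each coefficient in the formula is also a reward for recording one more diagnosis.
Strategic classification \citep{hardt2016} asks for the rule that performs best after such responses.
An agency that maintains an established regression model may be unable to adopt that rule, but it can still decide which variables enter the model and how strongly they are shrunk.

\citet{kaur2026} study these two \emph{coarse levers} for linear prediction with quadratic manipulation costs.
They show that the levers cannot beat the best zero-intercept linear rule, and they give instance-dependent conditions under which the levers come close to it.
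They also propose an algorithm that relaxes the subset to a vector of weights, rounds it, and applies local search.
It attains the exhaustive-search optimum on all thirty of their synthetic instances, but no approximation ratio is proved.
Their work leaves open how large the loss from coarseness can be, and it suggests grouped and per-feature penalties as intermediate designs.
We therefore ask:
\begin{center}
\emph{How good a coarse design is guaranteed to exist, and how good a design can be found efficiently?}
\end{center}

\subsection{Our contributions}

For diagonal manipulation costs, both questions have the answer $(1+o(1))d^2$.
All factors below compare excess strategic mean squared errors (MSE).

\paragraph{Theoretical results.}
On some instances, every subset and ridge level incurs $(d-7)^2$ times the irreducible gap identified by \citet{kaur2026} (Theorem~\ref{thm:lower}).
On every instance with diagonal costs, some subset incurs at most $d^2+4$ times that gap, with no regularization at all (Theorem~\ref{thm:upper}).
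With $g$ penalty levels and freely chosen groups, the worst-case factor lies between $(d/g)^2/100$ and $100(d/g)^2$.
The upper bounds do not depend on the covariance or on the spread of the costs.

\paragraph{Algorithmic results.}
Our main result is that efficient algorithms lose the same factors even when a nearly perfect subset exists (Theorem~\ref{thm:hard}).
A deterministic rounding algorithm matches this barrier (Theorem~\ref{thm:alg}).
When the inverse-cost matrix is a multiple of the identity plus a rank-one term, the weighted relaxation is itself inapproximable (Theorem~\ref{thm:rankone}).

\paragraph{Policy implications.}
In the worst case, a constant-factor guarantee requires a number of penalty levels proportional to $d$.
The difficult instances must have both strongly collinear features and widely spread costs, which a decision maker can check in advance (Proposition~\ref{prop:easy}).

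\subsection{Related work}

\paragraph{Strategic prediction.}
The model, the benchmark and the design problem are those of \citet{kaur2026}.
Linear rules with quadratic costs also appear in \citet{shavit2020} and \citet{bjorkegren2020}.
\citet{hardt2016} prove hardness of strategic classification for general cost functions.
Here the costs are simple and the zero-intercept benchmark is a convex program, so the hardness comes entirely from the restriction to coarse levers.
\citet{huang2026} study approximation ratios for strategyproof regression, a different model in which the features are public.

\paragraph{Subset selection and penalty tuning.}
Sparse regression is hard to solve and to approximate \citep{natarajan1995,foster2015,price2022}, and \citet{yi2026} give rank-dependent approximation ratios for sparse ridge regression.
Those results concern a cardinality constraint. Our lower bounds use none.
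The complexity of tuning learning algorithms is studied by \citet{sharma2026}, and a recent preprint on bilevel validation problems \citep{bilevel2026} shows that shared penalties can be strictly worse than feature-wise ones.
We know of no earlier approximation ratio or hardness result for the design problem of \citet{kaur2026}.

\paragraph{Determinantal rounding.}
\citet{leamer1976} showed that a ridge fit is an average of subset least squares fits.
\citet{mutny2020} prove a matrix form of this identity for determinantal sampling.
Second-moment bounds that lose a factor of the dimension are familiar from volume sampling \citep{derezinski2018}, as is derandomization by conditional expectations \citep{deshpande2010}.
Our bound of $d^2+4$ is a short application of these ideas.
The bound for $g$ levels needs a different process, with bounded steps, which we stop early.
It is in the spirit of partial coloring \citep{lovett2015}.

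\section{Model and Preliminaries}\label{sec:model}

Let $(X,Y)\in\R^d\times\R$ be centered, with $\Sigma=\E[XX^\top]\succ0$.
Put $\theta^*=\Sigma^{-1}\E[XY]$ and $\sigma^2=\E[(Y-\theta^{*\top}X)^2]$, and assume $\theta^*\ne0$.

\paragraph{Organization's response.}
Facing the score $\theta^\top x+b$, an organization adds to $x$ the vector $a$ that maximizes $\theta^\top a-\frac12a^\top Ha$, where $H\succ0$.
This vector is $K\theta$, where $K=H^{-1}$.
Costs are \emph{diagonal} if $K=\diag(k)$ for some $k\in(0,\infty)^d$.

\paragraph{Decision maker's objective.}
The error after the response is
\[
\MSEstrat(\theta,b)=\sigma^2+L(\theta)+(b+q(\theta))^2,
\qquad
L(\theta)=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*),
\qquad
q(\theta)=\theta^\top K\theta .
\]
Its minimum is $\OPT=\sigma^2$.
Rules fitted to unmanipulated data have $b=0$, so we work with the excess error
\[
\cE(\theta):=\MSEstrat(\theta,0)-\OPT=L(\theta)+q(\theta)^2,
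\qquad
\cE^\star:=\min_\theta\cE(\theta)>0 .
\]
In the notation of \citet{kaur2026}, $\cE^\star$ is the irreducible gap $\widetilde{\OPT}-\OPT$.

\subsection{Policy levers: Subsets and penalty levels}

For a penalty vector $p\in[0,\infty]^d$, define
\[
\theta(p):=\argmin_\theta\Bigl\{L(\theta)+\sum_ip_i\theta_i^2\Bigr\},
\]
and let $f(p)$ be the minimum value.
An infinite penalty forces $\theta_i=0$ and contributes nothing to the sum.
Let $\cP_g$ be the set of penalty vectors whose finite entries take at most $g$ distinct values, counting zero as a value.
Then $\cP_1$ is the support-restricted ridge class of \citet{kaur2026}, $\cP_g$ is feature selection followed by grouped ridge, and $\cP_d$ is per-feature regularization.
Vectors in $\{0,\infty\}^d$ give subset least squares.
Write
\[
\cE_g:=\inf_{p\in\cP_g}\cE(\theta(p)),
\qquad
\cE_{\LS}:=\min_{p\in\{0,\infty\}^d}\cE(\theta(p)),
\qquad\text{so that}\qquad
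\cE^\star\le\cE_d\le\dots\le\cE_1\le\cE_{\LS}.
\]
We place no limit on the size of the subset. This is the case of support budget $s=d$ in their design problem.

For $\mathsf S=\{i:p_i<\infty\}$, let $N(p)$ be $(\Sigma_{\mathsf{SS}}+\diag(p_{\mathsf S}))^{-1}$ padded with zeros, so that $\theta(p)=N(p)\Sigma\theta^*$.
Call coordinate $i$ \emph{live} if $0<p_i<\infty$.
Both our lower and upper bounds use the following update rule.

\begin{lemma}[Changing one penalty]\label{lem:update}
Let $i$ be live, and write $N,\theta,f$ for the values at $p$.
Put $\nu_i=Ne_i$ and $h_i=p_iN_{ii}$. Then $0<h_i<1$.
Multiplying $p_i$ by $\rho\in[0,\infty]$ gives
\begin{equation}\label{eq:update}
N'=N+c\,p_i\nu_i\nu_i^\top,
\qquad
\theta'=\theta+c\,p_i\theta_i\nu_i,
\qquad
f'=f-c\,p_i\theta_i^2,
\qquad
c=\frac{1-\rho}{1+(\rho-1)h_i},
\end{equation}
where $c=-1/h_i$ for $\rho=\infty$. Moreover:
\begin{enumerate}[(a),nosep]
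\item If $\rho$ is random and $\E[c]=0$, then $N$, $\theta$, $f$ and $fN+\theta\theta^\top$ are preserved in expectation. This holds in particular if $\rho=\infty$ with probability $h_i$ and $\rho=0$ otherwise.
\item For every $p$, the fit $\theta(p)$ is a convex combination of subset least squares fits.
\end{enumerate}
\end{lemma}

Part (b) is the observation of \citet{leamer1976}. Appendix~\ref{app:model} gives the proof.

\section{Theoretical Results}\label{sec:theory}

Theorem~1 of \citet{kaur2026} states that $\cE_1\ge\cE^\star$.
We determine how large $\cE_1/\cE^\star$, and more generally $\cE_g/\cE^\star$, can be for diagonal costs.

\subsection{Lower bound for every coarse design}

\begin{theorem}[Lower bound]\label{thm:lower}
There are Gaussian instances with diagonal costs, and with all feature variances in $[1,1+1/d]$, such that:
\begin{enumerate}[(a),nosep]
\item for any given $d\ge7$, $\cE_1\ge(d-7)^2\,\cE^\star$, and $k$ has only two distinct entries;
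\item for any given $d$ and $1\le g\le d/10$, $\cE_g\ge\frac1{100}(d/g)^2\,\cE^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Suppose that $n$ manipulable features are near-copies of one signal.
Spreading a unit of weight evenly over them makes $q$ smaller by a factor $n$ than using one copy, and makes $q^2$ smaller by a factor $n^2$.
We prevent coarse designs from spreading the weight.
Each copy receives a different tiny multiple of a variable $V$ that is correlated with the regression residual.
If two copies are lightly penalized, the fit uses their difference to predict that residual, and their coefficients become very large.
Heavily penalized copies carry no weight.
So the weight can be spread only by a penalty in an intermediate window.

We use $2g-1$ blocks of copies with disjoint windows, and one indispensable feature whose penalty must lie below all the windows.
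The remaining $g-1$ levels miss at least $g$ windows, and each of those blocks relies on a single copy.
The full proof is in Appendices~\ref{app:gadget}--\ref{app:lower}.
\end{proof}

On the instances in (a), no sharpening of the upper bound in Theorem~2 of \citet{kaur2026} can bring it below $((d-7)^2-1)\cE^\star$, for any support.
The instances also have $\sigma^2\le\cE^\star/d$, so the same ratios hold for the total strategic MSE up to a factor $1+1/d$.

\subsection{Upper bound by rounding penalties}

\begin{theorem}[Upper bound]\label{thm:upper}
On every instance with diagonal costs:
\begin{enumerate}[(a),nosep]
\item $\cE_{\LS}\le(d^2+4)\,\cE^\star$;
\item for every $1\le g\le d$, some $p$ with at most $g-1$ live coordinates has $\cE(\theta(p))\le100(d/g)^2\,\cE^\star$. In particular, $\cE_g\le100(d/g)^2\,\cE^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Start from penalties proportional to $k$ and change them one at a time by mean-zero steps.
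By Lemma~\ref{lem:update}, any variance added to $\theta$ is subtracted from $fN$, and in the relevant norm $fN$ starts at size at most $df$.
Sending every penalty to $0$ or $\infty$ therefore costs a factor of about $d$ in $q$, which gives (a).

Stopping this process early does not give (b), because a single step can spend much of the budget.
We instead choose between $\{0,2p_i\}$ when $h_i\le1/2$, and between $\{\infty,p_i/2\}$ otherwise.
Such a step has $|c|\le2$ and removes a live coordinate with probability at least $1/4$.
When $j$ coordinates are live, one of them can be moved at a cost of $O(1/j^2)$ times the budget.
Summing over $j\ge g$ gives a factor $O(d/g)$ in $q$.
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}[Gap of the weighted relaxation]
The relaxation of \citet{kaur2026} uses penalties $p_i=\lambda/w_i$ with $w\in[0,1]^d$.
For diagonal costs and $s=d$, its minimum over $\lambda>0$ and $w$ is $\cE^\star$, since the minimizer of $\cE$ is $\theta(\tau k)$ for some $\tau>0$ (Appendix~\ref{app:alg}).
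Its worst-case integrality gap therefore lies between $(d-7)^2$ and $d^2+4$.
\end{remark}

\paragraph{When is the loss small?}
The lower-bound instances have collinear features and widely spread costs. Both properties are necessary.

\begin{proposition}[Benign instances]\label{prop:easy}
Let costs be diagonal. Let $\chi$ be the condition number of the correlation matrix of $X$, and let $\kappa=\max_ik_i/\min_ik_i$.
Then $\cE_{\LS}\le36\chi^2\cE^\star$, and a subset obtained by thresholding $k_i/\Sigma_{ii}$ achieves this bound.
Also, $\cE_g\le4\kappa^{2/g}\cE^\star$.
\end{proposition}

\section{Policy Implications for the Choice of Levers}

The following statements concern guarantees over all instances with diagonal costs.
They are consistent with the gains that \citet{kaur2026} report on their healthcare benchmark.

\paragraph{A common ridge level does not improve the leading term.}
Selection alone guarantees $d^2+4$, while selection with optimally tuned ridge can lose $(d-7)^2$.
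The benefit of adding ridge thus depends on the structure of the instance.

\paragraph{Individual exceptions are as effective as groups.}
The design in Theorem~\ref{thm:upper}(b) penalizes at most $g-1$ features, and keeps or drops each of the others.
By Theorem~\ref{thm:lower}(b), assigning all features to $g$ groups improves its guarantee by at most a constant.

\paragraph{Collinearity limits the value of joint selection.}
By Proposition~\ref{prop:easy}, ranking features by manipulability per unit variance is within a constant of optimal when $\chi$ is bounded.
A joint search can gain an unbounded factor over that ranking only through strong collinearity.

\section{Computing a Coarse Design}\label{sec:algorithm}

Theorem~\ref{thm:lower} leaves room for an algorithm that finds a good design whenever one exists.
We now rule this out.
The input consists of $\Sigma$, $\E[XY]$ and $K$, with rational entries, and the output is a penalty vector with rational or infinite entries.

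\begin{theorem}[Hardness]\label{thm:hard}
Assume $\mathrm P\ne\mathrm{NP}$.
Consider instances with diagonal costs, feature variances in $[1,1+1/d]$, and $\cE_{\LS}\le(1+1/d)\cE^\star$.
\begin{enumerate}[(a),nosep]
\item Fix $\epsilon\in(0,1)$. No polynomial-time algorithm finds $p\in\cP_1$ with
\[
\cE(\theta(p))<(d-d^{\epsilon})^2\,\cE_{\LS}
\]
on all such instances with large $d$.
This holds even if $k$ has two distinct entries and every input number has $O(\log d)$ bits.
\item Fix a polynomial-time computable $g=g(d)$ with $1\le g\le d/10$ for large $d$.
No polynomial-time algorithm finds $p\in\cP_g$ with $\cE(\theta(p))<\frac1{100}(d/g)^2\,\cE_{\LS}$ on all such instances with large $d$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The obstruction in Theorem~\ref{thm:lower} is one number, the covariance between $V$ and the residual.
We let a few features that encode a graph control this number.
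If the graph has a large independent set, the corresponding subset makes the covariance exactly zero, and least squares spreads the weight evenly over the copies.
Otherwise the covariance is bounded away from zero for all penalties.
The graph uses at most $d^\epsilon$ features, so the leading constant is preserved.
See Appendix~\ref{app:hard}.
\end{proof}

Since $\cE^\star\le\cE_g\le\cE_{\LS}$, the same factors are unattainable relative to $\cE_g$ or $\cE^\star$.

\paragraph{A matching procedure.}
Algorithm~\ref{alg:round} derandomizes the proof of Theorem~\ref{thm:upper}.
The potentials $\Psi_1,\Psi_2$ and the shares $x_i,y_i$ are defined in \eqref{eq:psi1}--\eqref{eq:shares}, and each is computed from one matrix inverse.

\begin{algorithm}[t]
\caption{Rounding per-feature penalties to $g$ levels}\label{alg:round}
\begin{algorithmic}[1]
\Require $K=\diag(k)$, $1\le g\le d$, and numbers $\beta\ge\sqrt{\cE^\star}$ and $r\ge\beta\sqrt{d^2+4}$.
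\State $p\gets2\beta k$.
\If{$g\le9$}
  \For{$i=1,\dots,d$}
    \State Set $p_i$ to the element of $\{0,\infty\}$ that gives the smaller $\Psi_1$.
  \EndFor
\Else
  \While{at least $g$ coordinates are live}
    \State Choose a live $i$ that minimizes $x_i+y_i$.
    \State Let $O=\{0,2p_i\}$ if $h_i\le1/2$, and $O=\{\infty,p_i/2\}$ otherwise.
    \State Set $p_i$ to the element of $O$ that gives the smaller $\Psi_2$.
  \EndWhile
\EndIf
\Ensure $p$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Matching algorithm]\label{thm:alg}
For diagonal costs, one can compute in deterministic polynomial time a subset whose least squares fit has $\cE\le(d^2+5)\cE^\star$, and, for any $1\le g\le d$, a vector $p\in\cP_g$ with $\cE(\theta(p))\le100(d/g)^2\cE^\star$.
\end{theorem}

Thus, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation ratio for choosing a subset and a ridge level under diagonal costs is $(1+o(1))d^2$.

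\section{Interacting Manipulation Costs}\label{sec:interact}

In their case study, \citet{kaur2026} model related diagnoses by adding rank-one terms to a diagonal inverse-cost matrix.
One unrestricted rank-one term removes every guarantee that depends only on $d$.

\begin{example}[Unbounded loss with two features]
Let $\Sigma=I_2$, $\theta^*=(1,0)$ and $K=\gamma I+uu^\top$, where $u=(1,-1/\gamma)$ and $0<\gamma<1$.
Every $\theta(p)$ has the form $(a,0)$, so $\cE_2\ge\min_a\{(1-a)^2+a^4\}\ge1/16$.
The rule $(1,\gamma)$ shows that $\cE^\star\le5\gamma^2$.
\end{example}

Competing with the best subset also becomes much harder.

\begin{theorem}[Hardness with one interaction]\label{thm:rankone}
Assume $\mathrm P\ne\mathrm{NP}$ and fix an integer $C\ge1$.
No polynomial-time algorithm always finds $p\in[0,\infty]^d$ with $\cE(\theta(p))\le2^{d^C}\cE_{\LS}$.
This holds even if $K=\gamma I+uu^\top$ and all eigenvalues of $\Sigma$ lie in $[1/2,3/2]$.
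\end{theorem}

The infimum of the weighted relaxation over $\lambda>0$ and $w\in[0,1]^d$ is at most $\cE_{\LS}$.
Theorem~\ref{thm:rankone} therefore shows that this continuous problem is inapproximable before any rounding takes place.

\section{Discussion}

For diagonal costs, the worst-case loss of coarse designs and the limit of efficient search agree: to leading order for one ridge level, and up to a constant for any number of levels.
Better guarantees must use further structure, such as the quantities in Proposition~\ref{prop:easy}.

Several questions remain.
We have not determined the leading constant for $g\ge2$.
Our upper bounds do not cover a support budget $s<d$, and all our results assume known population moments and costs.
Finally, the hard diagonal instances use large powers of $d$ to separate scales, so they say little about the best approximation ratio at moderate collinearity.

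\appendix

\section{Details and Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
The number $1/N_{ii}$ equals $p_i$ plus a Schur complement of a positive definite matrix, so $0<h_i<1$.
The formula for $N'$ is the Sherman--Morrison formula for finite $\rho$, and the block inverse formula for $\rho=\infty$.
The other two formulas follow from $\theta=N\Sigma\theta^*$ and $f=L(0)-(\Sigma\theta^*)^\top N\Sigma\theta^*$, using $\nu_i^\top\Sigma\theta^*=\theta_i$.

The quantities $N',\theta',f'$ are affine in $c$.
So is $f'N'+\theta'\theta'^\top$, because its two quadratic terms $\mp c^2p_i^2\theta_i^2\nu_i\nu_i^\top$ cancel.
The choices $\rho=\infty$ and $\rho=0$ give $c=-1/h_i$ and $c=1/(1-h_i)$, which average to zero with weights $h_i$ and $1-h_i$.
This proves (a). Applying that step to each live coordinate in turn proves (b).
\end{proof}

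\section{Details and Proofs for Section~\ref{sec:theory}}

\subsection{Encoding a graph in a residual covariance}\label{app:gadget}

Take a graph on $m\ge2$ vertices with adjacency matrix $A$, and an integer $1\le\alpha\le m$.
Call the pair \emph{positive} if the graph has an independent set of size $\alpha$, and \emph{negative} otherwise.
Deciding whether a pair is positive is NP-complete \citep{karp1972}.
Put
\[
\eta=\frac1{2m^2},\qquad F=I-A,\qquad\alpha'=\frac{\alpha}{1-\eta^2}\le2m .
\]
Let $U=(U^1,U^2)\in\R^{2m}$, $Y_0$ and $V$ be centered and jointly Gaussian with unit variances.
Their only other nonzero covariances are
\[
\Cov(U^1,U^2)=-\eta F,\qquad
\Cov(U^1,Y_0)=\Cov(U^2,V)=\eta\one,\qquad
\Cov(Y_0,V)=\eta^3\alpha' .
\]
In each row, the absolute off-diagonal entries sum to at most $(m+1)\eta<1/2$.
So this is a covariance matrix, with eigenvalues in $[1/2,3/2]$.
For $z=(z^1,z^2)\in\R^{2m}$, define
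\[
\phi(z):=\E[V(Y_0-z^\top U)]=\eta^3\alpha'-\eta\one^\top z^2 .
\]

\begin{lemma}[Residual covariance]\label{lem:gadget}
If the pair is positive, some subset least squares fit $z^+$ of $Y_0$ on $U$ has $\phi(z^+)=0$ and $\|z^+\|\le1$.
If the pair is negative, the fit $z$ of $Y_0$ on $U$ with any penalties in $[0,\infty]^{2m}$ has $\phi(z)\ge\eta^3/2$.
\end{lemma}

\begin{proof}
Let $\mathsf I$ be an independent set of size $\alpha$, and retain $U^1_i$ and $U^2_i$ for $i\in\mathsf I$.
Since $F_{\mathsf{II}}=I$, the normal equations split into the pairs $z^1_i-\eta z^2_i=\eta$ and $z^2_i-\eta z^1_i=0$.
Hence $z_i^1=\eta/(1-\eta^2)$ and $z^2_i=\eta^2/(1-\eta^2)$.
This fit has $\phi=0$ and squared norm at most $2m(2\eta)^2\le1$.

Now let the pair be negative.
As $\phi$ is affine, Lemma~\ref{lem:update}(b) reduces the claim to subset least squares fits.
Retain the coordinates $\mathsf I_1$ of $U^1$ and $\mathsf I_2$ of $U^2$.
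Their covariance is $I-\eta G$, where
\[
G=\begin{pmatrix}0&F_{\mathsf I_1\mathsf I_2}\\F_{\mathsf I_1\mathsf I_2}^\top&0\end{pmatrix},
\qquad\|G\|_{\mathrm{op}}\le m .
\]
Expand the inverse in a Neumann series. Even powers of $G$ are block diagonal, so
\[
\eta^{-3}\phi(z)=\alpha'-\sum_{j\text{ odd}}\eta^{j-1}\binom{0}{\one}^{\!\top}G^j\binom{\one}{0}.
\]
The term $j=1$ is $\one^\top F_{\mathsf I_1\mathsf I_2}\one$.
It is at most $|\mathsf I_1\cap\mathsf I_2|$ minus the number of edges inside $\mathsf I_1\cap\mathsf I_2$.
Deleting one endpoint of each such edge leaves an independent set, so this term is at most $\alpha-1$.
The terms with $j\ge3$ have total absolute value at most
\[
\sum_{j\ge3\text{ odd}}\eta^{j-1}m^{j+1}=\frac{\eta^2m^4}{1-\eta^2m^2}\le\frac12 .
\]
Since $\alpha'\ge\alpha$, we get $\eta^{-3}\phi(z)\ge1/2$.
\end{proof}

\subsection{The hard instance}\label{app:instance}

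Fix a pair as above and integers $g,n\ge1$.
Put $B=2g-1$ and take any $d\ge Bn+2m+2$, so that $d\ge7$. Set
\[
\delta=d^{-8},\qquad
s_\ell=\delta^{4\ell}\quad(1\le\ell\le B),\qquad
s_0=\delta^{4B+4},\qquad
v_i=i-\tfrac{n+1}2\quad(1\le i\le n).
\]
Let $W$, $Z_0,\dots,Z_B$ and $\xi_{\ell i}$ be standard Gaussians, independent of each other and of $(U,Y_0,V)$.
The features are the $2m$ coordinates of $U$, the variable $W$, and
\[
X_0=W+s_0Z_0,
\qquad
X_{\ell i}=W+s_\ell\bigl(Z_\ell+\delta^3(v_iV+\xi_{\ell i})\bigr)
\qquad(1\le\ell\le B,\ 1\le i\le n).
\]
We call the $X_{\ell i}$ the \emph{copies} in block $\ell$.
Add independent standard Gaussian features to reach dimension $d$. The outcome is
\[
Y=Z_0+\sum_{\ell=1}^B\Bigl(Z_\ell+\frac{\delta^3}{n}\sum_{i=1}^n\xi_{\ell i}\Bigr)+\delta^2Y_0 .
\]
The matrix $K$ is diagonal. Its entry is $\delta s_\ell^2$ for each copy in block $\ell$, and $\delta^2s_0^2$ for every other feature.

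Each copy has its own variable $\xi_{\ell i}$, and $X_0$ has its own variable $Z_0$.
The remaining features are linearly independent, so $\Sigma\succ0$.
All feature variances lie in $[1,1+2\delta^8]$, and $\E[Y^2]\le B+2\le d$.
All second moments and costs are rationals with $O(g\log d)$ bits.

\begin{proposition}[Errors on the hard instance]\label{prop:instance}
Let $\Delta=(\delta B/n)^2(1+7d\delta)^2$.
\begin{enumerate}[(i),nosep]
\item For every pair, $\cE^\star\le\Delta\le(1+1/d)\cE^\star$ and $\sigma^2\le\cE^\star/d$.
\item If the pair is positive, then $\cE_{\LS}\le\Delta$.
\item If the pair is negative, then $\cE_g\ge(n/2)^2\Delta$. If also $g=1$, then $\cE_1\ge(n-1)^2\Delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given a coefficient vector $\theta$, let $z$ be its part on $U$, and put
\[
a_0=s_0\theta_0,\qquad
a_{\ell i}=s_\ell\theta_{\ell i},\qquad
\psi=\sum_{\ell,i}v_ia_{\ell i},\qquad
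\omega=\theta_W+\theta_0+\sum_{\ell,i}\theta_{\ell i}.
\]
Write $a=(a_{\ell i})$, excluding $a_0$. Then $q(\theta)\ge\delta\|a\|^2$.
Apart from an independent term due to the added features, the residual $R=Y-\theta^\top X$ equals
\begin{equation}\label{eq:residual}
-\omega W+(1-a_0)Z_0+\sum_{\ell=1}^B\Bigl(1-\sum_ia_{\ell i}\Bigr)Z_\ell
+\delta^3\sum_{\ell,i}\Bigl(\frac1n-a_{\ell i}\Bigr)\xi_{\ell i}
+\bigl(\delta^2Y_0-\delta^3\psi V-z^\top U\bigr).
\end{equation}

\emph{Step 1: Evenly spread coefficients.}
Take $a_0=1$, $a_{\ell i}=1/n$, $\omega=0$, and zero coefficients on the added features.
Take $z=0$ or, for a positive pair, $z=\delta^2z^+$.
Then $\psi=0$ and $R=\delta^2Y_0-z^\top U$, so $L(\theta)+\sigma^2=\E[R^2]\le\delta^4$.
Also $\theta_0=1/s_0$, $|\theta_W|=\sum_{\ell=0}^B1/s_\ell\le2/s_0$ and $\|z\|\le1$.
Hence $q(\theta)\le\delta B/n+6\delta^2$, and
\[
\cE(\theta)\le(\delta B/n+7\delta^2)^2\le\Delta .
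\]
This shows $\cE^\star\le\Delta$ and $\sigma^2\le\delta^4$.

For $z=\delta^2z^+$, the residual is uncorrelated with the retained coordinates of $U$.
It is uncorrelated with $V$ by Lemma~\ref{lem:gadget}, and therefore with every feature outside $U$.
So $\theta$ is a subset least squares fit, which proves (ii).

\emph{Step 2: Every good rule fits the signals.}
Call $\theta$ \emph{good} if $\cE(\theta)\le d^2\delta^2$.
A good rule has $q(\theta)\le d\delta$ and $\E[R^2]\le d^2\delta^2+\delta^4\le(2d\delta)^2$.
By \eqref{eq:residual},
\begin{equation}\label{eq:good}
\|a\|^2\le d,\qquad
|1-a_0|\le2d\delta,\qquad
\Bigl|1-\sum_ia_{\ell i}\Bigr|\le2d\delta\quad(1\le\ell\le B).
\end{equation}
Since $B\le d-6$, we have $\Delta\le d^2\delta^2$, so the minimizer of $\cE$ is good.
Applying Cauchy--Schwarz to it in each block gives
\[
\sqrt{\cE^\star}\ge\delta\|a\|^2\ge(\delta B/n)(1-4d\delta).
\]
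As $d\delta=d^{-7}$, $d\ge7$ and $\sigma^2\le\delta^4$, this completes (i).

For the rest of the proof, let the pair be negative, let $p\in\cP_g$, and suppose that $\theta=\theta(p)$ is good.
Comparing with the zero vector in the penalized problem gives
\begin{equation}\label{eq:budget}
\sum_jp_j\theta_j^2\le L(0)\le\E[Y^2]\le d .
\end{equation}

\emph{Step 3: The residual is correlated with $V$.}
With the other coefficients held fixed, \eqref{eq:residual} shows that $z$ is the penalized fit of $\delta^2Y_0-\delta^3\psi V$ on $U$.
By linearity, $z=\delta^2z_Y-\delta^3\psi z_V$, where $z_Y$ and $z_V$ are the fits of $Y_0$ and $V$ under the same penalties. Thus
\[
\E[VR]=\delta^2\phi(z_Y)-\delta^3\psi\,\E[V(V-z_V^\top U)] .
\]
The last expectation has absolute value at most $1$, because $\E[(V-z_V^\top U)^2]\le\E[V^2]=1$.
By \eqref{eq:good}, $|\psi|\le\frac n2\sqrt{Bn}\,\|a\|\le d^2/2$.
Since $d\ge2m$, we have $\eta\ge2/d^2$, and Lemma~\ref{lem:gadget} gives $\phi(z_Y)\ge4d^{-6}=4d^2\delta$. Therefore
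\begin{equation}\label{eq:VR}
\E[VR]\ge3d^2\delta^3 .
\end{equation}

\emph{Step 4: Each block has at most one lightly penalized copy.}
Call a copy in block $\ell$ \emph{light} if $p_{\ell i}\le\delta^6s_\ell^2$, and \emph{heavy} if $p_{\ell i}\ge\delta^{-2}s_\ell^2$.
Dropped copies are heavy.
A light copy satisfies the normal equation $\E[X_{\ell i}R]=p_{\ell i}a_{\ell i}/s_\ell$.
Suppose that $i\ne i'$ are light copies in the same block.
Subtract their equations and divide by $s_\ell\delta^3$ to get
\[
(i-i')\E[VR]-\delta^3(a_{\ell i}-a_{\ell i'})
=\frac{p_{\ell i}a_{\ell i}-p_{\ell i'}a_{\ell i'}}{\delta^3s_\ell^2}.
\]
It follows that $|\E[VR]|\le2\delta^3(|a_{\ell i}|+|a_{\ell i'}|)\le4\sqrt d\,\delta^3$, contradicting \eqref{eq:VR}.

\emph{Step 5: At least $g$ blocks rely on one copy.}
A copy in block $\ell$ that is neither light nor heavy has its penalty in the open window $(\delta^{8\ell+6},\delta^{8\ell-2})$.
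These $B$ windows are disjoint.
By \eqref{eq:good}, $\theta_0\ge1/(2s_0)$.
So the penalty on $X_0$ is finite, and by \eqref{eq:budget} it is at most $4ds_0^2\le\delta^{8B+6}$.
One of the at most $g$ finite levels thus lies in no window.
Hence at least $B-(g-1)=g$ blocks contain only light and heavy copies.

In such a block, \eqref{eq:budget} gives $\sum_{i\text{ heavy}}a_{\ell i}^2\le d\delta^2$, and so $\sum_{i\text{ heavy}}|a_{\ell i}|\le d\delta$.
By \eqref{eq:good} and Step~4, the block has exactly one light copy, and that copy has $a_{\ell i}\ge1-3d\delta$. Consequently
\[
\sqrt{\cE(\theta)}\ge\delta\|a\|^2\ge\delta g(1-6d\delta).
\]
The bound $\sqrt{\cE(\theta)}\ge\delta g(1-6d\delta)$ also holds when $\theta(p)$ is not good, because $g\le d$. We conclude that
\[
\sqrt{\cE_g/\Delta}\ge\frac{gn}{B}\cdot\frac{1-6d\delta}{1+7d\delta}\ge\frac{gn}{B}\,(1-13d^{-7}).
\]
For $g=1$ this is at least $n-1$.
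For every $g$ it is at least $n/2$, since $g/B=\frac12(1+1/B)$ and $13d^{-7}\le1/(B+1)$.
This proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Use the negative pair consisting of a single edge, with $m=\alpha=2$.
For (a), take $g=1$ and $n=d-6$.
For (b), take $n=\lfloor(d-6)/(2g-1)\rfloor$. Since $d\ge10g$,
\[
n\ge\frac{d-4-2g}{2g-1}\ge\frac{d-6g}{2g}\ge\frac d{5g}.
\]
Both claims now follow from parts (i) and (iii) of Proposition~\ref{prop:instance}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We analyze Algorithm~\ref{alg:round} for any $\beta\ge\sqrt{\cE^\star}$ and $r\ge\beta\sqrt{d^2+4}$. Define
\[
J(\theta)=L(\theta)+2\beta q(\theta),\qquad
M=\Sigma+2\beta K,\qquad
f_0=f(2\beta k)=\min_\theta J(\theta)>0 .
\]

\begin{lemma}[Quadratic surrogate]\label{lem:surrogate}
We have $f_0\le2\beta^2$. If $J(\theta)\le Cf_0$ with $C\ge2$, then $\cE(\theta)\le C^2\beta^2$.
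\end{lemma}

\begin{proof}
From $2\beta q\le q^2+\beta^2$ we get $f_0\le\cE^\star+\beta^2\le2\beta^2$.
If $J(\theta)\le2C\beta^2$, then $q\le C\beta$.
Hence $L+q^2\le L+C\beta q\le\frac C2J\le C^2\beta^2$.
\end{proof}

\paragraph{Complete rounding ($g\le9$).}
Define
\begin{equation}\label{eq:psi1}
\Psi_1(p)=f/r+\tr\bigl(K(fN+\theta\theta^\top)\bigr).
\end{equation}
By Lemma~\ref{lem:update}(a), the current value of $\Psi_1$ is an average of its values after setting a live $p_i$ to $0$ and to $\infty$.
So $\Psi_1$ never increases during the algorithm.

At the start, $p=2\beta k$.
Taking $\rho=0$ in \eqref{eq:update} and using $f'\ge0$ gives $p_i\theta_i^2\le(1-h_i)f_0$.
Equivalently, $p_i(f_0N_{ii}+\theta_i^2)\le f_0$.
Summing over $i$, the initial potential satisfies
\[
\Psi_1\le\frac{f_0}r+\frac{df_0}{2\beta}\le\frac{2\beta^2}r+d\beta\le r .
\]
The last inequality holds because $r(r-d\beta)\ge\beta^2\bigl(d^2+4-d\sqrt{d^2+4}\bigr)\ge2\beta^2$.

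At the end, $p\in\{0,\infty\}^d$, so $f=L(\theta)$ and $L/r+q\le\Psi_1\le r$.
Thus $q\le r$, and the output satisfies
\[
\cE(\theta)\le L+rq\le r^2 .
\]

\paragraph{Partial rounding ($g\ge10$).}
Let $j$ be the number of live coordinates and $t$ the number of steps taken.
Put $T=\tr(MN)$ and
\begin{equation}\label{eq:psi2}
\Psi_2=J(\theta)+\zeta_j\,fT+\frac{f_0}{4d}(4j+t),
\qquad
\zeta_j=\frac8{g-1}-\frac8j .
\end{equation}
Throughout the algorithm $j\ge g-1$, so all three terms are nonnegative and $T>0$.
For live $i$, define
\begin{equation}\label{eq:shares}
x_i=\frac{p_i\theta_i^2}{f},\qquad y_i=\frac{p_i\nu_i^\top M\nu_i}{T},
\end{equation}
with $x_i=0$ if $f=0$.
The definition of $f$ gives $\sum_ix_i\le1$.
Also $\sum_{i\text{ live}}p_i\nu_i\nu_i^\top=N-N\Sigma N\preceq N$, which gives $\sum_iy_i\le1$.
The chosen coordinate therefore has $x_i+y_i\le2/j$, and hence $x_iy_i\le1/j^2$.

Consider a step, so that $j\ge g\ge10$, and put $h=\min\{h_i,1-h_i\}$.
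One option in $O$ \emph{settles} coordinate $i$ at $0$ or $\infty$.
By \eqref{eq:update} it has $|c|=1/(1-h)\le2$.
The other option has $|c|=1/(1+h)$ and the opposite sign.
For the analysis, choose the settling option with probability $\pi=(1-h)/2\ge1/4$.
Then $\E[c]=0$ and $\E[c^2]=1/(1-h^2)\le4/3$.

The quadratic part of $J$ is $\theta^\top M\theta$, so \eqref{eq:update} gives
\[
D:=\E[J(\theta')]-J(\theta)=\E[c^2]\,x_iy_i\,fT\in\Bigl[0,\frac{4fT}{3j^2}\Bigr].
\]
It also gives $f'T'=fT(1-cx_i)(1+cy_i)$, and hence $\E[f'T']=fT-D$.
One of the two factors in parentheses is at least $1$, and the other is at least $1-4/j$.
So $f'T'\ge(1-4/j)fT$ under both options.

Settling lowers the weight $\zeta_j$ by $8/(j(j-1))$.
The expected change of $4j+t$ is $1-4\pi\le0$. Therefore
\[
\E[\Psi_2']-\Psi_2
\le(1-\zeta_j)D-\pi\,\frac{8}{j(j-1)}\Bigl(1-\frac4j\Bigr)fT
\le\frac{fT}{j^2}\Bigl(\frac43-\frac{2(j-4)}{j-1}\Bigr)\le0,
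\]
where the last step uses $j\ge10$.
The algorithm takes the better option, so $\Psi_2$ never increases.

Initially $J=f=f_0$, $N=M^{-1}$, $T=j=d$ and $t=0$. At all times, then,
\[
\Psi_2\le2f_0+\Bigl(\frac{8d}{g-1}-8\Bigr)f_0\le\frac{9d}{g}\,f_0 .
\]
The last term of \eqref{eq:psi2} now shows that $t\le36d^2/g\le4d^2$, so the loop terminates.
The output has $g-1$ live coordinates and $J(\theta)\le(9d/g)f_0$.
By Lemma~\ref{lem:surrogate},
\[
\cE(\theta)\le81(d/g)^2\beta^2 .
\]

\paragraph{Conclusion.}
Take $\beta^2=\cE^\star$ and $r^2=(d^2+4)\cE^\star$.
Complete rounding proves (a), and partial rounding proves (b) for $g\ge10$.
For $g\le\min\{9,d\}$, part (b) follows from (a), since $d^2+5\le86(d/g)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:easy}}

Use the notation of Appendix~\ref{app:upper} with $\beta^2=\cE^\star$, and let $\theta^0=\theta(2\beta k)$.
Let $\lambda_-\le1\le\lambda_+$ be the extreme eigenvalues of the correlation matrix.
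Put $\mathsf S=\{i:2\beta k_i\le\Sigma_{ii}\}$.
Let $\bar\theta$ agree with $\theta^0$ on $\mathsf S$ and vanish elsewhere. Then
\[
L(\bar\theta)\le2L(\theta^0)+2\lambda_+\sum_{i\notin\mathsf S}\Sigma_{ii}(\theta_i^0)^2\le2\lambda_+f_0 .
\]
Let $\hat\theta$ be the least squares fit on $\mathsf S$, and put $v=\hat\theta-\bar\theta$.
Orthogonality gives $L(\hat\theta)+v^\top\Sigma v=L(\bar\theta)$.
Since $v$ is supported on $\mathsf S$, we have $2\beta q(v)\le v^\top\Sigma v/\lambda_-$.
Using $q(\hat\theta)\le2q(\bar\theta)+2q(v)$ and $2\beta q(\bar\theta)\le f_0$, we obtain
\[
J(\hat\theta)\le2f_0+\frac2{\lambda_-}L(\bar\theta)\le6\chi f_0 .
\]
Lemma~\ref{lem:surrogate} gives the first claim.

For the second, round each $k_i$ up to a value $k_i'$ in $\{\kappa^{j/g}\min_\ell k_\ell:1\le j\le g\}$, so that $k_i\le k_i'\le\kappa^{1/g}k_i$.
Then $J(\theta(2\beta k'))\le f(2\beta k')\le\kappa^{1/g}f_0$.
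Apply Lemma~\ref{lem:surrogate} with $C=2\kappa^{1/g}$. \qed

\section{Details and Proofs for Section~\ref{sec:algorithm}}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Take a pair on $m$ vertices. We may assume that $m$ is large, since bounded $m$ can be handled by enumeration.

For (a), put $d=(2m+3)^{\lceil1/\epsilon\rceil}$, $g=1$, $n=d-2m-2$ and $Q=(n-1)^2$.
Then $Q\ge(d-d^\epsilon)^2$.

For (b), put $d=5(2m+2)$, $g=g(d)$, $n=\lfloor(d-2m-2)/(2g-1)\rfloor$ and $Q=(n/2)^2$.
Then $n\ge2d/(5g)-1\ge d/(5g)$, so $Q\ge\frac1{100}(d/g)^2$.

In either case, build the instance of Appendix~\ref{app:instance}, which takes polynomial time.
It has the stated variances, and in case (a) it has two cost levels and $O(\log d)$-bit entries.
Run the supposed algorithm for its polynomial time bound.
Accept if it returns $p\in\cP_g$ with $\cE(\theta(p))<Q\Delta$, a condition that can be checked in exact rational arithmetic.

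If the pair is positive, Proposition~\ref{prop:instance} gives $\cE_{\LS}\le\Delta\le(1+1/d)\cE^\star$.
The guarantee of the algorithm then applies, and we accept.
If the pair is negative, then $\cE_g\ge Q\Delta$, and we reject.
This decides an NP-complete problem in polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We first compute suitable rational values of $\beta$ and $r$.
Write $\theta_\tau=\theta(\tau k)$.
Let $\mu_j>0$ be the eigenvalues of $\Sigma^{-1/2}K\Sigma^{-1/2}$, and let $b_j$ be the coordinates of $\Sigma^{1/2}\theta^*$ in an orthonormal eigenbasis. Then
\[
L(\theta_\tau)=\sum_jb_j^2\Bigl(\frac{\tau\mu_j}{1+\tau\mu_j}\Bigr)^2,
\qquad
q(\theta_\tau)=\sum_j\frac{b_j^2\mu_j}{(1+\tau\mu_j)^2}.
\]
So $q(\theta_\tau)$ is positive and decreasing, and $\tau=2q(\theta_\tau)$ has a unique root $\tau^\star>0$.
The gradient $2\Sigma(\theta-\theta^*)+4q(\theta)K\theta$ of the convex function $\cE$ vanishes at $\theta_{\tau^\star}$.
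Thus $\cE^\star=\cE(\theta_{\tau^\star})$, as shown by \citet{kaur2026}.

Let $\tau_1=2q(\theta^*)$.
The root lies in $[2q(\theta_{\tau_1}),\tau_1]$, whose endpoints are positive rationals of polynomial bit length.
With $\epsilon=1/(10(d^2+4))$, bisection finds a rational $\tau\in[\tau^\star,(1+\epsilon)\tau^\star]$ in polynomial time.
The formulas above give $\cE^\star\le\cE(\theta_\tau)\le(1+\epsilon)^2\cE^\star$.
Choose rational upper approximations $\beta$ of $\sqrt{\cE(\theta_\tau)}$ and $r$ of $\beta\sqrt{d^2+4}$, each within a factor $1+\epsilon$. Then
\[
r^2\le(1+\epsilon)^6(d^2+4)\cE^\star\le(d^2+5)\cE^\star,
\qquad
\beta^2\le\tfrac65\cE^\star .
\]
The bounds $r^2$ and $81(d/g)^2\beta^2$ from Appendix~\ref{app:upper} now give the stated ratios, using $d^2+5\le86(d/g)^2$ when $g\le9$.

Algorithm~\ref{alg:round} takes at most $4d^2$ steps.
Every live penalty is $2^z\cdot2\beta k_i$ for an integer $z$ with $|z|\le4d^2$.
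So each step is rational linear algebra on numbers of polynomial bit length. \qed

\section{Details and Proofs for Section~\ref{sec:interact}}

\begin{proof}[Proof of Theorem~\ref{thm:rankone}]
Take $(U,Y_0)$ from Appendix~\ref{app:gadget} and an independent standard Gaussian $Z$. Put
\[
d=2m+1,\qquad
\gamma=2^{-d^C}\eta^6/40,\qquad
X=(Z,U^1,U^2),\qquad
Y=Z+\gamma Y_0 .
\]
The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$.
Let $K=\gamma I+uu^\top$ with $u=(\eta^3\alpha',\,0,\,-(\eta/\gamma)\one)$.
Every penalized fit has the form $\theta=(a,\gamma z)$, where $z$ is a penalized fit of $Y_0$ on $U$. It satisfies
\[
u^\top\theta=\phi(z)-\eta^3\alpha'(1-a),
\qquad
L(\theta)\ge(1-a)^2 .
\]

If the pair is positive, $(1,\gamma z^+)$ is a subset least squares fit with $u^\top\theta=0$, $L\le\gamma^2$ and $q\le2\gamma$.
Hence $2^{d^C}\cE_{\LS}\le2^{d^C}\cdot5\gamma^2\le\eta^{12}/320$.

If the pair is negative, there are two cases.
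If $|1-a|\ge1/(8m)$, then $L\ge1/(64m^2)=\eta/32$.
Otherwise, Lemma~\ref{lem:gadget} and $\alpha'\le2m$ give $u^\top\theta\ge\eta^3/4$, so $q^2\ge\eta^{12}/256$.
In both cases $\cE(\theta)\ge\eta^{12}/256$.

Comparing the error of the returned design with $\eta^{12}/256$ therefore decides whether the pair is positive.
\end{proof}

\end{document}
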